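# A short proof of asymptotic normality in the spectral calibration of inhomogeneous Lévy models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the spectral estimators of a piecewise constant Lévy triplet, with positive volatility and finite jump intensity, computed from noisy option prices on equidistant grids. Their asymptotic normality is the main theorem of an earlier report [R], and a much shorter proof is given here. For an undersmoothing cutoff, and under a tail condition on the noise level that the proof in [R] also uses, every estimation error reduces to a single Fourier coefficient of the noise at each of two maturities. No entropy bound is needed, and bounded third moments replace sub-Gaussian tails.

The theorem printed in [R] is not true without amendments, and it is proved here in corrected form. Weight functions that jump at the cutoff cost a logarithm in the undersmoothing condition. The direct estimator of the Lévy density needs left-tail assumptions. For such weights it also needs a different norming constant and separate treatment of the origin. Counterexamples show that these amendments cannot simply be omitted.

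## Chapter 1. Introduction

Option prices reveal the distribution that the market assigns to the future value of an asset. Geometric Brownian motion describes that distribution poorly, because it has neither jumps nor heavy-tailed returns. Exponential Lévy models allow for both (Cont and Tankov, 2004). Before such a model can be used, its triplet has to be estimated from noisy quotes, and the error of the estimate has to be understood.

Belomestny and Reiß (2006) built estimators on the Fourier pricing formula of Carr and Madan (1999). Söhl (2014) proved their asymptotic normality for one maturity in a Gaussian white noise model, using metric entropy to control the linearization. Söhl and Trabs (2014) studied a direct estimator of the Lévy density and finite sample confidence intervals. The report [R] treats discrete observations at several maturities, and its Theorem 1 is the subject of this paper. I recall a later Delft master's thesis by Koorevaar on the same model, but have not been able to consult it.

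The proof in [R] has three long parts: an entropy bound, a fourth-moment estimate of a remainder, and a variance computation with double integrals. The last of these is then repeated for the density. All three can be avoided. The estimators divide the noise by a characteristic function with Gaussian decay, so only frequencies at distance of order $1/U$ from the cutoff $U$ matter. Over so short a range the noise is nearly constant. One pointwise bound, (7.3) below, then shows that the logarithm is well defined, that it may be linearized, and that the linear term is a multiple of the noise at $U$.

Several ingredients are borrowed.

- Freezing the noise at the cutoff, and the substitution used to do so, come from the work of van Es and Uh (2005) on deconvolution.
- Söhl (2014) already expresses all errors through one pair of Gaussian variables. The form of the cutoff conditions and the extra term at the origin are also his.
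- The bias bound adapts the Plancherel argument of Belomestny and Reiß (2006).
- Linearizing a logarithm on an event of high probability is standard; see Gugushvili (2009).
- The supremum bound is an elementary form of the Sobolev embedding.

The contribution here is to combine these into a short, complete argument for the discrete model, and to correct the statement.

Chapters 2 and 3 fix the process and the estimators. Chapter 4 states the theorem and compares it with the printed one. Chapters 5 and 6 discuss and summarize the result. The whole proof is in Chapter 7 and uses no result of [R]. The counterexamples are in Appendix A.

## Chapter 2. Lévy processes

Write $\mathcal Ff(z)=\int e^{izx}f(x)\,dx$. Let $0=T_0<T_1<\dots<T_n$ and $\tau_l=T_l-T_{l-1}$. The process $X$ starts at $0$ and has independent increments. On $[T_{l-1},T_l]$ it evolves as a Lévy process with volatility $\sigma_l$, drift $\gamma_l$ and Lévy density $\nu_l\in L^1$. Put $\lambda_l=\|\nu_l\|_1$ and $\mu_l(x)=e^x\nu_l(x)$.

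**Definition 1.** Let $s\ge2$ be an integer. The triplets belong to $\mathcal G^n_s(R,\sigma_{\max},T_n)$ if $e^X$ is a martingale and, for every $l$, the function $\mu_l$ has $s$ weak derivatives, $0<\sigma_l\le\sigma_{\max}$, and

$$\mathbb Ee^{2X_{T_l}},\quad |\gamma_l|,\quad \lambda_l,\quad \|\mu_l\|_1,\quad \max_{0\le k\le s}\|\mu_l^{(k)}\|_2,\quad \|\mu_l^{(s)}\|_\infty$$

are all at most $R$.

The bound on $\|\mu_l\|_1$ is used without mention in [R, (3.8)]. It follows from the other bounds once $R$ is doubled, because the martingale condition reads $\|\mu_l\|_1=\lambda_l-\gamma_l-\sigma_l^2/2$.

For $0\le\operatorname{Im}z\le1$ the Lévy–Khintchine formula gives

$$\Phi_m(z):=\mathbb Ee^{i(z-i)X_{T_m}}=\exp\sum_{l\le m}\tau_l\psi_l(z),\qquad \psi_l=P_l+\mathcal F\mu_l,$$

where

$$P_l(z)=-\tfrac12\sigma_l^2(z-i)^2+i\gamma_l(z-i)-\lambda_l=-\tfrac12\sigma_l^2z^2+i(\sigma_l^2+\gamma_l)z+\tfrac12\sigma_l^2+\gamma_l-\lambda_l .$$

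Only the lines $z=u+i\theta$ with $\theta\in\{0,1\}$ are needed; a superscript $\theta$ is always an index. On these lines $\mathcal F\mu_l(z)$ equals $\mathcal F\mu_l(u)$ and $\mathcal F\nu_l(u)$, respectively. Set

$$a_m=\sum_{l\le m}\tau_l\sigma_l^2,\qquad c_m^0=\sum_{l\le m}\tau_l\big(\tfrac12\sigma_l^2+\gamma_l-\lambda_l\big),\qquad c_m^1=-\sum_{l\le m}\tau_l\lambda_l .$$

Then, for some real $b_m^\theta$,

$$\Phi_m(u+i\theta)=\exp\big(-\tfrac12a_mu^2+ib_m^\theta u+c_m^\theta+J_m^\theta(u)\big),\tag{2.1}$$

where $J_m^\theta(u)=\sum_{l\le m}\tau_l\mathcal F\mu_l(u+i\theta)$ tends to $0$ as $u\to\infty$ by the Riemann–Lebesgue lemma. Since $|J_m^\theta|\le J_m^\theta(0)=-c_m^\theta\le RT_m$,

$$|\Phi_m(u+i\theta)|\ge e^{-a_mu^2/2-2RT_m}\ge2\kappa_m(u),\qquad \kappa_m(u):=\tfrac12e^{-T_m\sigma_{\max}^2u^2/2-2RT_m}.\tag{2.2}$$

## Chapter 3. The model

All limits are taken along a sequence of designs and cutoffs. The triplets, noise level functions and weight functions stay fixed. The symbol $\lesssim$ hides a constant that does not change along the sequence.

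### 3.1 The observations

The option function at maturity $T_m$ is

$$\mathcal O_m(x)=\begin{cases}\mathbb E(e^{X_{T_m}}-e^x)^+,&x\ge0,\\ \mathbb E(e^x-e^{X_{T_m}})^+,&x<0.\end{cases}$$

The formula of Carr and Madan (1999) states that

$$\Phi_m(z)=1-z(z-i)\,\mathcal F\mathcal O_m(z).\tag{3.1}$$

It holds for real $z$, and also for $\operatorname{Im}z=1$ when $\mathbb Ee^{-X_{T_m}}<\infty$; see Söhl and Trabs (2014, (5)–(7)).

The design points $x_{m,1}<\dots<x_{m,N_m}$ are equidistant with mesh $\Delta_m\to0$. Their range $A_m=\min(-x_{m,1},x_{m,N_m})$ satisfies $e^{-A_m}\lesssim\Delta_m$. The data are

$$O_{m,r}=\mathcal O_m(x_{m,r})+\delta_m(x_{m,r})\,\varepsilon_{m,r}.$$

The $\varepsilon_{m,r}$ are independent and centred, with variance one and $\mathbb E|\varepsilon_{m,r}|^3\lesssim1$. Each $\delta_m$ is continuous and not identically zero, and for some $p>1$

$$\Delta_m\sum_r(1+|x_{m,r}|)^p\,\delta_m(x_{m,r})^2\lesssim1.\tag{3.2}$$

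### 3.2 The estimators

With $\Lambda(x)=(1-|x|)^+$, the data are interpolated by

$$\tilde{\mathcal O}_m(x)=\beta_m(x)+\sum_rO_{m,r}\,\Lambda\Big(\frac{x-x_{m,r}}{\Delta_m}\Big).$$

Here $\beta_m$ is the deterministic correction for the kink of $\mathcal O_m$ at the origin. It is uniformly bounded and vanishes outside $[-\Delta_m,\Delta_m]$, and nothing else about it is used.

Define $\tilde\Phi_m$ by (3.1) with $\tilde{\mathcal O}_m$ in place of $\mathcal O_m$. Fix $j\in\{1,\dots,n\}$ and a cutoff $U=U_j$. For $z=u+i\theta$ with $|u|\le U$ let

$$\tilde\psi_j(z)=\tau_j^{-1}\Big(\log_{\ge\kappa_j(u)}\tilde\Phi_j(z)-\log_{\ge\kappa_{j-1}(u)}\tilde\Phi_{j-1}(z)\Big),$$

where $\log_{\ge\kappa}y=\log\max(|y|,\kappa)+i\arg y$. The argument is continuous in $u$ and zero at $u=0$. If $\tilde\Phi_m$ has a zero on the segment, the argument is set to zero. Here and below, terms belonging to $m=0$ are absent.

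The weight functions $w_\sigma,w_\gamma,w_\lambda,w_\nu$ are real, bounded and measurable. They vanish outside $[-1,1]$ and are left-continuous at $1$. The function $w_\gamma$ is odd, the others are even, and

$$\int w_\sigma=0,\quad\int t^2w_\sigma=-2,\quad\int t\,w_\gamma=1,\quad\int w_\lambda=1,\quad\int t^2w_\lambda=0.\tag{3.3}$$

They are of order $s$ in the following sense. There are $g\in L^1$ and $M\ge0$ such that each $W\in\{w_\sigma,w_\gamma,w_\lambda,w_\nu-1\}$ satisfies

$$W(t)=t^sq(t),\qquad q\in L^2,\qquad|\mathcal Fq(y)|\le g(y)+\frac{M}{1+|y|}.\tag{3.4}$$

The case $M=0$ is the condition of [R] on $w_\sigma,w_\gamma,w_\lambda$. For $w_\nu$, whose order [R] leaves implicit, it is the condition of Söhl (2014, (2.10)). The case $M>0$ allows jumps, since it covers every integrable $q$ of bounded variation.

In the variable $t=u/U$ the estimators of [R] are

$$\hat\sigma_j^2=U^{-2}\!\int\operatorname{Re}\tilde\psi_j(Ut)\,w_\sigma(t)\,dt,\qquad \hat\gamma_j=-\hat\sigma_j^2+U^{-1}\!\int\operatorname{Im}\tilde\psi_j(Ut)\,w_\gamma(t)\,dt,$$

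$$\hat\lambda_j=\tfrac12\hat\sigma_j^2+\hat\gamma_j-\int\operatorname{Re}\tilde\psi_j(Ut)\,w_\lambda(t)\,dt .$$

Let $\hat P_j$ be $P_j$ with these estimates inserted. The functions $f^0=\mu_j$ and $f^1=\nu_j$, taken in their continuous versions, are estimated by

$$\hat f^\theta(x)=\frac U{2\pi}\int(\tilde\psi_j-\hat P_j)(Ut+i\theta)\,w_\nu(t)\,e^{-iUtx}\,dt .$$

Write $\hat\mu_j=\hat f^0$ and $\hat\nu_j=\hat f^1$. The latter is the direct estimator of [R, Section 3.2.1].

## Chapter 4. Asymptotic normality

In what follows, $m$ ranges over $\{j-1,j\}\setminus\{0\}$. Put

$$v_m=\sqrt{\Delta_m}\,e^{a_mU^2/2},\qquad v^2=\sum_mv_m^2,$$

$$d_{j,m}^\theta=\frac{2\,\|e^{-\theta x}\delta_m\|_2^2}{\tau_j^2a_m^2}\,e^{-2c_m^\theta},\qquad C_j^\theta=\Big(\sum_md_{j,m}^\theta v_m^2\Big)^{-1/2}.$$

Then $C_j:=C_j^0$ is exactly the norming constant of [R], and both $C_j^0$ and $C_j^1$ are of order $1/v$. Finally let

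$$w_*=\int\big(\tfrac12w_\sigma(1)\,t^2-w_\lambda(1)\big)\,w_\nu(t)\,dt .$$

**Theorem 1.** *Let the triplets belong to $\mathcal G_s^n(R,\sigma_{\max},T_n)$, and let the observations and weights be as in Chapter 3. Suppose that $U\to\infty$ with*

$$U^2v\to0,\tag{4.1}$$

$$\frac{U^{s+1}v}{1+M\log U}\to\infty.\tag{4.2}$$

*Let $Z$ be standard normal.*

*(i) The parameter estimators satisfy*

$$U^2C_j(\hat\sigma_j^2-\sigma_j^2)\xrightarrow{\mathcal D}|w_\sigma(1)|Z,\qquad UC_j(\hat\gamma_j-\gamma_j)\xrightarrow{\mathcal D}|w_\gamma(1)|Z,\qquad C_j(\hat\lambda_j-\lambda_j)\xrightarrow{\mathcal D}|w_\lambda(1)|Z .$$

*(ii) For every $x\in\mathbb R$,*

$$U^{-1}C_j\big(\hat\mu_j(x)-\mu_j(x)\big)\xrightarrow{\mathcal D}(2\pi)^{-1}\big|w_\nu(1)+w_*\mathbf 1_{\{x=0\}}\big|\,Z .$$

*(iii) Assume also that $\nu_j^{(s)}\in L^2\cap L^\infty$ and, for each $m$, that $\mathbb Ee^{-X_{T_m}}<\infty$ and (3.2) holds with $e^{-x}\delta_m(x)$ in place of $\delta_m(x)$. If $x\ne0$ or $w_*=0$, then*

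$$U^{-1}C_j^1\big(\hat\nu_j(x)-\nu_j(x)\big)\xrightarrow{\mathcal D}(2\pi)^{-1}|w_\nu(1)|\,Z .$$

The remaining case of (iii), where $x=0$ and $w_*\ne0$, is described by the expansion (7.6). The theorem compares with Theorem 1 of [R] as follows.

**The cutoff.** Conditions (4.1) and (4.2) of [R], the second as written in its Proposition 6, say that

$$U^4v_j^2\log U\to0\qquad\text{and}\qquad U^4v_{j-1}^4/v_j^2\to0.$$

Their product gives $U^8v_{j-1}^4\to0$, so together they imply our (4.1).

**The noise.** Sub-Gaussian tails and the assumption $\delta_m\in L^\eta$ with $\eta>2$ are not needed. Condition (3.2) is missing from the statement in [R]. It is, however, a hypothesis of Proposition 3 there, on which the well-definedness of the estimators and the proof both rest. It cannot just be deleted (Example 1).

**The weights.** Under the weight condition printed in [R] one has $M=0$, and (4.2) is precisely condition (4.3) of [R]. That weight condition forces continuity on $\mathbb R$, so all weights vanish at $1$ and all limits are zero. The non-degenerate limits that [R] intends require $M>0$. Theorem 1 covers these too. Without the logarithm in (4.2) the assertion is then false (Example 2).

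**The density.** The fourth limit printed in [R] is that of (iii), but with $C_j$ for $C_j^1$, for all $x$, and without the additional assumptions.

- Without additional assumptions it is false, even for $M=0$ (Example 3).
- With those of (iii) and $M=0$, it follows from (iii) as printed, because $w_*=w_\nu(1)=0$.
- For $M>0$, both the constant and the case $x=0$ must be changed (Example 4).

The variance computation in [R, Appendix C] translates the option function, whereas the estimator multiplies it by $e^{-x}$. This is why that factor is absent there. Note that by (ii), the estimator $e^{-x}\hat\mu_j(x)$ of $\nu_j(x)$ needs none of the additional assumptions.

The proof has three steps. Proposition 1 collects three properties of the Fourier transform of the noise. Proposition 2 bounds the bias. Proposition 3 replaces every weighted integral of the stochastic error by a single random variable.

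## Chapter 5. Discussion and further research

The table shows what became of each part of the earlier proof.

| Task | In [R] | Here |
|---|---|---|
| Interpolation error | Quoted second-order bound | First-order bound, proved directly |
| Existence of the logarithm | Dudley's entropy theorem | $\sup_I\lvert G\rvert\le\int_I(\lvert G\rvert+\lvert G'\rvert)$ on unit intervals |
| Remainder | Fourth moments and a numerically checked inequality | Supremum times first moment |
| Variance | Double integrals for each design point, Lemmas 7–9 | Variance of one trigonometric sum |
| Density | Separate computation in Appendix C | The same Proposition 3 |

The logarithm in (4.2) comes from the bias alone. It can be dropped in (i) and (ii) if $|W(t)|\lesssim|t|^s$ for each $W$ and $u^s\mathcal F\mu_j(u)$ is integrable. The integral in Proposition 2 is then $O(U^{-s-1})$ by taking absolute values.

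Two questions are left open. One is the exact order of the error when the weights vanish at the cutoff. The other is how far (3.2) and the assumptions in (iii) can be weakened. The examples show that something of their kind is necessary, but not that these versions are minimal.

## Chapter 6. Conclusion

Under the assumptions of Theorem 1, the estimators for $[T_{j-1},T_j]$ depend on the noise, to first order, only through its Fourier transform at the cutoff. Their limit laws therefore follow from Lyapunov's theorem for one sum per maturity. This proves the theorem of [R], with the amendments listed in Chapter 4, under weaker conditions on the error distribution and on how fast the cutoff may grow.

## Chapter 7. Proofs

Condition (4.1) is in force throughout; it implies $U\Delta_m\to0$. When $\theta=1$, the assumptions of part (iii) are in force as well.

### 7.1 The noise in the frequency domain

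Fix $m$ and $\theta$ and drop them from the notation. Put

$$\rho(x)=e^{-\theta x}\delta(x),\qquad H(u)=\Delta^{-1/2}\,\mathcal F(\tilde{\mathcal O}-\mathcal O)(u+i\theta).$$

**Proposition 1.**

*(a) $\mathbb E\sup_I|H|\lesssim1$, uniformly over intervals $I\subset[-U,U]$ of length one.*

*(b) $\mathbb E|H(U-y/U)-H(U)|\to0$ for every fixed $y\ge0$.*

*(c) $\operatorname{Re}(\omega H(U))\xrightarrow{\mathcal D}N(0,\|\rho\|_2^2/2)$ for every deterministic sequence of complex numbers $\omega$ with $|\omega|=1$.*

*Proof.* Write $X$ for $X_{T_m}$. The function $\mathcal O$ is continuous, because $\mathbb Ee^X=1$. For $x>0$ we have $\mathcal O'(x)=-e^x\,\mathbb P(X>x)$, and so

$$\mathcal O(x)+|\mathcal O'(x)|=\mathbb E\big[e^X\mathbf 1_{\{X>x\}}\big]\le e^{-x}\,\mathbb Ee^{2X}.$$

For $x<0$,

$$0\le\mathcal O(x)\le\mathcal O'(x)=e^x\,\mathbb P(X<x)\le e^{(1+\theta)x}\,\mathbb Ee^{-\theta X}.$$

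Hence $e^{-\theta x}|\mathbb E\tilde{\mathcal O}-\beta-\mathcal O|$ is $\lesssim\Delta e^{-|x|}$ on $[x_1,x_N]$ and $\lesssim e^{-|x|}$ elsewhere. It follows that

$$\|e^{-\theta x}(\mathbb E\tilde{\mathcal O}-\mathcal O)\|_1\lesssim\Delta+e^{-A}\lesssim\Delta .$$

The $r$th triangle function has Fourier transform $\Delta e^{izx_r}\mathcal F\Lambda(\Delta z)$, and $\mathcal F\Lambda(\Delta z)\to1$ uniformly for $|z|\le U+1$. Therefore

$$H(u)=(1+o(1))\,G(u)+O(\sqrt\Delta),\qquad G(u):=\sum_r\alpha_r\varepsilon_re^{iux_r},\qquad\alpha_r:=\sqrt\Delta\,\rho(x_r).$$

The $o$ and $O$ terms are deterministic and uniform in $|u|\le U$. It thus suffices to prove (a)–(c) for $G$.

(a) For $k\in\mathbb Z$ let

$$G_k(u)=\sum_{k\le x_r<k+1}\alpha_r\varepsilon_re^{iu(x_r-k)},\qquad S_k^2=\sum_{k\le x_r<k+1}\alpha_r^2 .$$

Both $G_k(u)$ and $G_k'(u)$ have second absolute moment at most $S_k^2$. Also $|G|\le\sum_k|G_k|$ and $\sup_I|G_k|\le\int_I(|G_k|+|G_k'|)$. By Cauchy–Schwarz and (3.2),

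$$\mathbb E\sup_I|G|\le2\sum_kS_k\le2\Big(\sum_k(1+|k|)^{-p}\Big)^{1/2}\Big(\sum_k(1+|k|)^pS_k^2\Big)^{1/2}\lesssim1 .$$

(b) Since $|e^{it}-1|^2\le2|t|$,

$$\mathbb E|G(U-y/U)-G(U)|^2\le\frac{2y}U\sum_r\alpha_r^2|x_r|\to0 .$$

(c) The step function $\chi=\sum_r\rho(x_r)^2\mathbf 1_{[x_r,x_r+\Delta)}$ tends to $\rho^2$ locally uniformly. By (3.2), $\int(1+|x|)^p\chi\lesssim1$, and by Fatou's lemma $\int(1+|x|)^p\rho^2<\infty$. Hence $\chi\to\rho^2$ in $L^1$. Together with the Riemann–Lebesgue lemma this gives

$$\sum_r\alpha_r^2\to\|\rho\|_2^2,\qquad\max_r\alpha_r^2\to0,\qquad\sum_r\alpha_r^2e^{2iUx_r}=\mathcal F\chi(2U)+O(U\Delta)\to0 .$$

The variable $\operatorname{Re}(\omega G(U))$ is a sum of independent centred terms, with total variance

$$\tfrac12\sum_r\alpha_r^2+\tfrac12\operatorname{Re}\Big(\omega^2\sum_r\alpha_r^2e^{2iUx_r}\Big)\to\tfrac12\|\rho\|_2^2 .$$

The sum of their third absolute moments is $\lesssim\max_r|\alpha_r|\to0$. Lyapunov's central limit theorem applies. ∎

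### 7.2 Proof of Theorem 1

#### 7.2.1 The bias

**Proposition 2.** *Let $f\in L^1$ with $f^{(s)}\in L^2\cap L^\infty$, and let $W$ satisfy (3.4). Then, for every $x$,*

$$\Big|\int\mathcal Ff(Ut)\,W(t)\,e^{-iUtx}\,dt\Big|\lesssim U^{-s-1}(1+M\log U).$$

*Proof.* The function $h(y)=f^{(s)}(x+y/U)$ has Fourier transform $U(-iUt)^se^{-iUtx}\mathcal Ff(Ut)$. Since $\int(\mathcal Fh)\,q=\int h\,\mathcal Fq$ for $h,q\in L^2$,

$$(-i)^sU^{s+1}\int\mathcal Ff(Ut)\,W(t)\,e^{-iUtx}\,dt=\int h\,\mathcal Fq .\tag{7.1}$$

Insert (3.4). The term $g$ contributes at most $\|f^{(s)}\|_\infty\|g\|_1$. On $|y|\le U$, the term $M/(1+|y|)$ contributes at most $2M\|f^{(s)}\|_\infty\log(1+U)$. On $|y|>U$, by Cauchy–Schwarz, it contributes at most $M\|h\|_2\sqrt{2/U}=\sqrt2M\|f^{(s)}\|_2$. ∎

By (4.2), this bound is $o(v)$.

#### 7.2.2 The stochastic error

Define

$$L_m(u)=\log_{\ge\kappa_m(u)}\tilde\Phi_m(u+i\theta)-\sum_{l\le m}\tau_l\psi_l(u+i\theta),\qquad\zeta_m=-\frac{\sqrt{\Delta_m}\,H_m(U)}{a_m\,\Phi_m(U+i\theta)} .$$

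**Proposition 3.** *Let $w$ be bounded and measurable on $[0,1]$ and continuous at $1$. Then, for every $x$,*

$$\int_0^1L_m(Ut)\,w(t)\,e^{-iUtx}\,dt=w(1)\,e^{-iUx}\,\zeta_m+o_{\mathbb P}(v_m).$$

*Proof.* The index $m$ is dropped except in $v_m$. With $z=u+i\theta$, formula (3.1) gives the relative error

$$Q(u):=\frac{\tilde\Phi(z)}{\Phi(z)}-1=-\frac{z(z-i)\sqrt\Delta\,H(u)}{\Phi(z)} .\tag{7.2}$$

For $0\le u\le U$ we have $u^2\le U^2-U(U-u)$. So (2.2) yields

$$|Q(u)|\lesssim U^2v_m\,e^{-aU(U-u)/2}\,|H(u)|,\qquad0\le u\le U.\tag{7.3}$$

This bound is used three times.

*The logarithm.* Cover $[0,U]$ by the intervals $[U-k-1,U-k]$ with integers $0\le k<U$. By (7.3), Proposition 1(a) and (4.1),

$$\mathbb E\sup_{[0,U]}|Q|\lesssim U^2v_m\sum_{k\ge0}e^{-aUk/2}\to0 .$$

Since $Q(-u)=\overline{Q(u)}$, the event $\{\sup_{[-U,U]}|Q|\le\frac12\}$ has probability tending to one. On this event $|\tilde\Phi|\ge|\Phi|/2\ge\kappa$, so there are no zeros and no trimming. Moreover, $L$ equals the principal logarithm of $1+Q$, because both are continuous logarithms of $1+Q$ that vanish at $0$.

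*The remainder.* On the same event $|L-Q|\le|Q|^2$. By (7.3),

$$\mathbb E\int_0^1|Q(Ut)|\,dt\lesssim v_m\int_0^1U^2e^{-aU^2(1-t)/2}\,dt\lesssim v_m .$$

Replacing $L$ by $Q$ in the assertion therefore costs at most

$$\|w\|_\infty\sup_{[0,U]}|Q|\int_0^1|Q(Ut)|\,dt=o_{\mathbb P}(v_m).$$

*The linear term.* The substitution $t=1-y/U^2$ gives

$$\int_0^1Q(Ut)\,w(t)\,e^{-iUtx}\,dt=e^{-iUx}\int_0^\infty Y(y)\,dy,$$

$$Y(y):=U^{-2}\,Q(U-y/U)\,w(1-y/U^2)\,e^{ixy/U}\,\mathbf 1_{\{y\le U^2\}} .$$

Fix $y$. By (2.1), $\Phi(U+i\theta)/\Phi(U-y/U+i\theta)\to e^{-ay}$. Hence (7.2) shows that

$$Y(y)=-\big(w(1)e^{-ay}+o(1)\big)\,\frac{\sqrt\Delta\,H(U-y/U)}{\Phi(U+i\theta)},$$

with a deterministic $o(1)$. As $\sqrt\Delta/|\Phi(U+i\theta)|\lesssim v_m$, Proposition 1(a) and (b) imply

$$v_m^{-1}\,\mathbb E\big|Y(y)-w(1)\,ae^{-ay}\zeta\big|\to0 .$$

By (7.3) and Proposition 1(a), the left side is $\lesssim e^{-ay/2}$ uniformly in $y$. Dominated convergence and $\int_0^\infty ae^{-ay}\,dy=1$ finish the proof. ∎

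#### 7.2.3 The limit laws

Put $\xi^\theta=2(\zeta_j-\zeta_{j-1})/\tau_j$, which is $O_{\mathbb P}(v)$. For every deterministic sequence $\omega$ with $|\omega|=1$,

$$C_j^\theta\operatorname{Re}(\omega\xi^\theta)\xrightarrow{\mathcal D}N(0,1).\tag{7.4}$$

Indeed, $\sqrt{\Delta_m}/|\Phi_m(U+i\theta)|\sim v_me^{-c_m^\theta}$ by (2.1). Absorb the phase of $\Phi_m$ into $\omega$. Proposition 1(c) then shows that the independent variables

$$V_m=\frac{\operatorname{Re}(2\omega\zeta_m/\tau_j)}{v_m\,(d_{j,m}^\theta)^{1/2}}$$

are asymptotically standard normal. The left side of (7.4) equals $V_j\cos\phi-V_{j-1}\sin\phi$ for a deterministic $\phi\in[0,\pi/2]$, with $\phi=0$ if $j=1$. Every subsequence has a further subsequence along which $\phi$ converges, and along it the limit is $N(0,1)$. This proves (7.4).

On the line $u+i\theta$ we have $\tilde\psi_j-\psi_j=(L_j-L_{j-1})/\tau_j$ and $L_m(-u)=\overline{L_m(u)}$. Each integral of $\tilde\psi_j-\psi_j$ in the estimators is therefore twice the real or imaginary part of an integral over $[0,1]$, to which Proposition 3 applies.

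*Part (i).* Insert $\tilde\psi_j=P_j+\mathcal F\mu_j+(\tilde\psi_j-\psi_j)$ into the estimators. By (3.3), the first summand returns the true parameters. Proposition 2 treats the second summand and Proposition 3 the third. This gives, one line after another,

$$\begin{aligned}U^2(\hat\sigma_j^2-\sigma_j^2)&=w_\sigma(1)\operatorname{Re}\xi^0+o_{\mathbb P}(v),\\ U(\hat\gamma_j-\gamma_j)&=w_\gamma(1)\operatorname{Im}\xi^0+o_{\mathbb P}(v),\\ \hat\lambda_j-\lambda_j&=-w_\lambda(1)\operatorname{Re}\xi^0+o_{\mathbb P}(v).\end{aligned}\tag{7.5}$$

In the last two lines, the errors inherited from the preceding lines are $O_{\mathbb P}(v/U)$. Now apply (7.4) with $\omega=1$ and $\omega=-i$.

*Parts (ii) and (iii).* The transform $\mathcal Ff^\theta$ is bounded and $u^s\mathcal Ff^\theta(u)$ is square integrable. Hence $\mathcal Ff^\theta\in L^1$, and Fourier inversion gives

$$\begin{aligned}\frac{2\pi}U\big(\hat f^\theta(x)-f^\theta(x)\big)={}&\int(\tilde\psi_j-\psi_j)(Ut+i\theta)\,w_\nu(t)\,e^{-iUtx}\,dt\\&+\int(P_j-\hat P_j)(Ut+i\theta)\,w_\nu(t)\,e^{-iUtx}\,dt\\&+\int\mathcal Ff^\theta(Ut)\,\big(w_\nu(t)-1\big)\,e^{-iUtx}\,dt .\end{aligned}$$

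The first integral is $w_\nu(1)\operatorname{Re}(e^{-iUx}\xi^\theta)+o_{\mathbb P}(v)$ by Proposition 3. The third is $o(v)$ by Proposition 2. For the second, (7.5) gives, uniformly in $|t|\le1$,

$$(P_j-\hat P_j)(Ut+i\theta)=\big(\tfrac12w_\sigma(1)t^2-w_\lambda(1)\big)\operatorname{Re}\xi^0-it\,w_\gamma(1)\operatorname{Im}\xi^0+o_{\mathbb P}(v).$$

If $x\ne0$, the second integral is thus $o_{\mathbb P}(v)$ by the Riemann–Lebesgue lemma. If $x=0$, the odd term integrates to zero and $w_*\operatorname{Re}\xi^0+o_{\mathbb P}(v)$ remains. Altogether,

$$\frac{2\pi}U\big(\hat f^\theta(x)-f^\theta(x)\big)=w_\nu(1)\operatorname{Re}(e^{-iUx}\xi^\theta)+w_*\mathbf 1_{\{x=0\}}\operatorname{Re}\xi^0+o_{\mathbb P}(v).\tag{7.6}$$

Parts (ii) and (iii) follow from (7.4) with $\omega=e^{-iUx}$. ∎

## Appendix A. Counterexamples

These examples justify the amendments in Chapter 4 and play no part in the proof. In all of them $n=j=1$, $s=2$, the errors are standard normal, and $e^{-A}\le\Delta^2$. The drift is fixed by the martingale condition, and $R$ is taken large enough.

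Unless stated otherwise, $\mu$ and $\delta$ are smooth bumps supported in intervals of length $1/2$, and $U$ is determined by $v=U^{-5/2}$. This choice meets (4.1), (4.2) and the cutoff conditions of [R]. One weight with $w_\sigma(1)\neq0$ that satisfies (3.3) and (3.4) is

$$w_\sigma(t)=\tfrac{35}4(3t^2-5t^4)\,\mathbf 1_{[-1,1]}(t).\tag{A.1}$$

**Example 1 (the tail condition).** Use (A.1). At stage $k\ge1$ take the design points from $\Delta(\mathbb Z+\frac12)$, with $\Delta=2^{-l_k}$ and $A\ge k+1$. The integers $l_k$ increase, so different stages share no design point.

Let $\delta=\sum_{k\ge0}h_k$, where $h_k\ge0$ is smooth, is supported in $(k,k+1)$, and has $\|h_k\|_2\le2^{-k}$. Start with $\max h_0=2$. Given $h_0,\dots,h_{k-1}$, choose $l_k$ so large that $U\ge k^2$ and that $(h_0+\dots+h_{k-1})^2$ is within $4^{-k}$ of its step function in $L^1$. Then choose $h_k\le1$ equal to one at the stage-$k$ points of $(k,k+1)$ and to zero at all earlier design points.

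This $\delta$ is smooth, lies in $L^2\cap L^\infty$, and eventually satisfies $\Delta\sum_r\delta(x_r)^2\le\|\delta\|_\infty^2$. At stage $k$, the quantities in the proof of Proposition 1 satisfy

$$\sum_lS_l\lesssim1,\qquad\sum_r\alpha_r^2|x_r|\lesssim k=o(U),\qquad\|\chi-\delta^2-\mathbf 1_{[k,k+1]}\|_1\to0 .$$

Chapter 7 therefore applies with $\|\delta\|_2^2+1$ in place of $\|\delta\|_2^2$. The limiting variance of $\hat\sigma^2$ is the printed one multiplied by $1+\|\delta\|_2^{-2}$.

**Example 2 (the logarithm).** For (A.1), integration by parts gives $\mathcal Fq(y)=-35\sin(y)/y+O((1+y^2)^{-1})$. By (7.1), the bias $B(U)=\int\mathcal F\mu(Ut)\,w_\sigma(t)\,dt$ satisfies

$$U^3B(U)=35\int\mu''(y)\,\frac{\sin Uy}y\,dy+O(1).$$

Now $\int_{-1}^1|\sin(Uy)/y|\,dy\to\infty$. By the uniform boundedness principle, there is a real $h\in C[-1,1]$ for which $\int_{-1}^1h(y)\sin(Uy)/y\,dy$ is unbounded as $U\to\infty$. Extend $h$ continuously, integrate twice, add a large constant and multiply by a smooth cutoff. This gives a compactly supported $C^2$ function $\mu\ge0$ with $\mu''=h$ on $[-1,1]$.

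Along some sequence of cutoffs $K:=U^3|B(U)|\to\infty$, while $K\lesssim\log U$ by Proposition 2. Choose $\Delta$ so that $v=U^{-3}\sqrt K$. Then $U^4v^2\log U\to0$ and $U^6v^2\to\infty$, as [R] requires. By Proposition 3, however,

$$U^2(\hat\sigma^2-\sigma^2)=B(U)+O_{\mathbb P}(v),\qquad\text{while}\qquad|B(U)|/v=\sqrt K\to\infty .$$

So the normalized error diverges.

**Example 3 (the left tail).** Take weights with $M=0$ and $w_\nu\ge0$, such as (3.11)–(3.14) of [R]. Let $\delta(x)=(1+4x^2)^{-1}$. All hypotheses printed in [R] hold, and so does (3.2).

Write $\tilde\Phi(u+i)=\Gamma_0(u)+\Gamma_1(u)\varepsilon_1$, where $\varepsilon_1$ is the error at the leftmost design point, $\Gamma_0$ is independent of $\varepsilon_1$, and $\Gamma_1$ is deterministic. Since $\Delta e^{-x_1}\delta(x_1)\ge e^{|x_1|/2}\delta(x_1)\to\infty$, eventually $|\Gamma_1(u)|\ge|u|$ on $[-U,U]$.

Let $\log^-$ denote the negative part of the logarithm. The normal density is at most $1/2$, and $\int\log^-|y|\,dy=2$. Conditioning on $\Gamma_0$ therefore gives

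$$\mathbb E\log^-|\tilde\Phi(u+i)|\le\log^-|u|+1 .$$

Trimming only increases the real part of the logarithm, and the imaginary part is odd in $u$. Hence

$$\frac{2\pi}U\,\hat\nu(0)\ge\tfrac12\hat\sigma^2U^2\int t^2w_\nu+\hat\lambda\int w_\nu-O_{\mathbb P}(1).$$

By part (i), $\hat\sigma^2$ and $\hat\lambda$ are consistent. So $\hat\nu(0)/U\to\infty$ in probability, and the fourth printed limit fails.

**Example 4 (the constant and the origin).** With the default $\mu$ and $\delta$, the assumptions of (iii) hold, and

$$C_1^0/C_1^1=e^{T_1(\sigma^2/2+\gamma)}\,\|e^{-x}\delta\|_2/\|\delta\|_2 .$$

Translating $\delta$ makes this ratio any positive number. When $w_\nu(1)\ne0$, the printed constant therefore gives the wrong variance for $\hat\nu(x)$ in general.

Finally, take $w_\sigma$ from (A.1), $w_\nu\ge0$, and $w_\lambda(1)=w_\nu(1)=0$. Then $w_*\ne0$, and (7.6) gives

$$U^{-1}C_1^0\big(\hat\nu(0)-\nu(0)\big)\xrightarrow{\mathcal D}(2\pi)^{-1}|w_*|\,Z,$$

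whereas the printed limit is zero.

## Bibliography

[R] Report on the calibration of inhomogeneous Lévy processes from option prices. The copy used here has no title page. To my recollection it is the master's thesis of S. Tendijck, Delft University of Technology.

Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance and Stochastics* 10, 449–474.

Carr, P. and Madan, D. (1999). Option valuation using the fast Fourier transform. *Journal of Computational Finance* 2(4), 61–73.

Cont, R. and Tankov, P. (2004). *Financial Modelling with Jump Processes*. Chapman & Hall/CRC.

van Es, A. J. and Uh, H.-W. (2005). Asymptotic normality of kernel-type deconvolution estimators. *Scandinavian Journal of Statistics* 32, 467–483. arXiv:math/0112032.

Gugushvili, S. (2009). Nonparametric estimation of the characteristic triplet of a discretely observed Lévy process. *Journal of Nonparametric Statistics* 21, 321–343. arXiv:0807.3469.

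Söhl, J. (2014). Confidence sets in nonparametric calibration of exponential Lévy models. *Finance and Stochastics* 18, 617–649. Equation numbers refer to arXiv:1202.6611.

Söhl, J. and Trabs, M. (2014). Option calibration of exponential Lévy models: confidence intervals and empirical results. *Journal of Computational Finance* 18(2), 91–119. Equation numbers refer to arXiv:1202.5983.
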